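# A Tight Computational–Statistical Gap for Offline Reinforcement Learning under Model Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) under model mismatch must guard against both estimation error and a change of environment. Double pessimism treats the estimation error jointly over all state-action pairs, but has no known efficient implementation. Placing both errors in one rectangular uncertainty set is efficient, and multiplies the sample bound by the number of states $S$. We prove that this factor is unavoidable in polynomial time. Under $\chi^2$ or KL mismatch of any fixed positive radius, and assuming the randomized exponential time hypothesis, no efficient algorithm reduces it to $S^{1-\eta}$ for any $\eta>0$. When the environment differs sparsely from a known simulator, there are instances on which $\mathrm{polylog}\,S$ samples suffice, yet efficient algorithms need $S^{1-\eta}$. For $\chi^2$ mismatch, the same factor appears without any prior structure, as the coefficient of $\log(1/\delta)$ for failure probability $\delta$. In contrast, under total variation mismatch or no mismatch, we give an efficient algorithm for the sparse problem whose sample size is logarithmic in $S$.

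## 1 Introduction

An offline RL agent learns from a fixed dataset, and its policy is often deployed in an environment that differs from the one that produced the data. It therefore needs two kinds of pessimism: one for what the data leave undetermined, and one for the mismatch.

There are two main ways to combine them. *Double pessimism* [3], which extends version-space pessimism [24], forms one confidence region for the entire transition kernel. It then maximizes the worst robust value over that region. The *unified principle* of Wang, Sun and Zou [26] gives each state-action pair a single set covering both errors, and runs robust dynamic programming. This is more conservative, because it lets the estimation error be extreme at every pair simultaneously.

Wang et al. argue for their principle partly on computational grounds. They note that general non-rectangular robust problems are NP-hard [28], and leave the solvability of double pessimism undecided. But hardness of one objective does not show that the extra conservatism is needed. An approximation, or an unrelated algorithm, might attain the same statistical guarantee. We therefore ask: *how much more data does an efficient algorithm need?* We determine the exponent of $S$ in the answer. Our contributions are as follows.

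**A tight gap under $\chi^2$ and KL mismatch.** A single rectangular set attains the guarantee of double pessimism with $S$ times as much data. We prove that no polynomial-time algorithm does so with $S^{1-\eta}$ times as much. The bound holds for every fixed radius $R>0$, with two actions, constant accuracy and constant confidence. The hard instances are explicit tabular models that differ from a known simulator in polylogarithmically many entries, so planning and model fitting are both easy.

**The same gap without prior structure.** Under $\chi^2$ mismatch with an arbitrary unknown kernel, the coefficient of $\log(1/\delta)$ in the sample complexity has no factor of $S$ when computation is unlimited. For efficient algorithms, the best possible exponent of $S$ in this coefficient is one.

**An efficient algorithm under total variation.** For total variation (TV) balls of any radius, including zero, we solve the sparse problem in polynomial time with a sample size logarithmic in $S$. The gap in the sparse problem is thus caused by the mismatch, and depends on its geometry.

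## 2 Preliminaries

### 2.1 Markov Decision Process (MDP)

An MDP has $S$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$, a known initial distribution $\rho$, and a discount factor $\gamma$. Put $H=1/(1-\gamma)$. A kernel $\mathsf P$ has rows $\mathsf P_s^a\in\Delta(\mathcal S)$. An *entry* is a triple $e=(s,a,s')$, with probability $\mathsf P_e$. As in [20], there is a known absorbing failure state $\bot$ with reward zero.

For a policy $\pi$, define the normalized value and the occupancy measure by

$$
v_{\mathsf P}^\pi=(1-\gamma)\,\mathbb E\sum_{j\ge0}\gamma^jr(s_j,a_j),\qquad
d_{\mathsf P}^\pi(s,a)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb P(s_j=s,a_j=a).
$$

We measure distances by

$$
h(p,p')=\|\sqrt p-\sqrt{p'}\|_2,\qquad
h_\mu^2(\mathsf P,\mathsf P')=\sum_{s,a}\mu(s,a)\,h^2(\mathsf P_s^a,\mathsf P_s'^a).
$$

Recall that $h^2(p,p')\le \mathrm{KL}(p\|p')$ and $h^2(p,p')\le\|p-p'\|_1\le2h(p,p')$.

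### 2.2 Distributionally Robust MDP

For a divergence $D$ and a radius $R$, let

$$
\mathcal B(p)=\{q\in\Delta(\mathcal S):D(q,p)\le R\},\qquad
\mathcal P(\mathsf P)=\bigotimes_{s,a}\mathcal B(\mathsf P_s^a).
$$

We consider $D(q,p)=\frac12\|q-p\|_1$ (TV), $\sum_s(q_s-p_s)^2/p_s$ ($\chi^2$), and $\sum_sq_s\log(q_s/p_s)$ (KL). The last two are infinite if $q$ puts mass outside the support of $p$. The robust value of $\pi$ is

$$
J_{\mathsf P}(\pi)=\min_{\mathsf Q\in\mathcal P(\mathsf P)}v_{\mathsf Q}^\pi\in[0,1].
$$

For a product of compact row sets, robust value iteration converges geometrically and yields a deterministic stationary policy [11, 19].

## 3 Problem Formulation

The dataset consists of $N$ independent transitions with $(s,a)\sim\mu$ and $s'\sim\mathsf P_s^a$. Both $\mu$ and $\mathsf P$ are unknown. Let $N(s,a)$ be the counts and $\hat{\mathsf P}$ the empirical kernel, defined arbitrarily on unobserved pairs.

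The learner also receives a simulator $\mathsf P^0$, a set $\mathcal Z$ of uncertain pairs that excludes those at $\bot$, and an integer $k\ge1$. Let $\mathcal K$ be the set of kernels that agree with $\mathsf P^0$ outside $\mathcal Z$. The true kernel belongs to

$$
\mathcal M=\{\mathsf P'\in\mathcal K:\mathsf P'\text{ and }\mathsf P^0\text{ differ in at most }k\text{ entries}\}.
$$

In the *unstructured* problem, $\mathcal Z$ contains all pairs outside $\bot$ and $k=S^2A$, so the simulator carries no information.

Let $\pi^*$ be a deterministic stationary comparator policy, and let $C\ge1$ and $\epsilon\in(0,1]$.

**Assumption 1** (Single-policy coverage). *Every $\mathsf P'\in\mathcal K$ with $h_\mu^2(\mathsf P,\mathsf P')\le1/C$ satisfies $J_{\mathsf P'}(\pi^*)\ge J_{\mathsf P}(\pi^*)-\epsilon$.*

In words, any change of kernel that harms the comparator is visible in about $C$ samples. This is a Hellinger modulus in the sense of [9], and an analogue of the characteristic time in policy testing [2]. It follows from robust concentrability for TV and $\chi^2$: by Lemma 5, it holds with $C=(1+\sqrt R)^2H^2C_{\rm rob}/\epsilon^2$, where

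$$
C_{\rm rob}=\max_{\mathsf Q\in\mathcal P(\mathsf P)}\sum_{s,a}\frac{d_{\mathsf Q}^{\pi^*}(s,a)^2}{\mu(s,a)}
$$

is the discounted version of the coefficient in [3].

An algorithm *succeeds* if its output satisfies $J_{\mathsf P}(\hat\pi)\ge J_{\mathsf P}(\pi^*)-4\epsilon$ with probability at least $1-\delta$. It has *sample complexity* $N_0$ if it succeeds on every instance satisfying Assumption 1 whenever $N\ge N_0$.

An algorithm is *efficient* if it runs in randomized time polynomial in $N,S,A,k,C,H,1/\epsilon,\log(1/\delta)$ and the bit length of its input. Its output may be randomized and history dependent, provided that actions can be sampled in polynomial time. Our lower bounds use the following standard hypothesis [10].

**Assumption 2** (Randomized exponential time hypothesis). *For some $a>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{an})$.*

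## 4 Framework Design and Main Results

We first put the two forms of pessimism on a common footing. Let $\iota=\log(4S^2A/\delta)$. For $e=(s,a,s')$ with $(s,a)\in\mathcal Z$, define the interval

$$
I_e=\Big\{x\in[0,1]:N(s,a)\Big(\sqrt x-\sqrt{\hat{\mathsf P}_e}\Big)^2\le\iota\Big\}.
$$

For other entries, put $I_e=\{\mathsf P_e^0\}$. We use two designs, each specifying a budget $\xi$, a center $\bar{\mathsf P}$ and a confidence region $\mathcal V$.

- **Sparse design.** Take $\xi=8k\iota$ and $\mathcal V=\{\mathsf P'\in\mathcal M:\mathsf P'_e\in I_e\text{ for all }e\}$. Among kernels with all entries in their intervals, let $\bar{\mathsf P}$ differ from $\mathsf P^0$ in the fewest entries.
- **Unstructured design.** Take $\xi=S^2A\log(N+1)+\log(1/\delta)$, $\bar{\mathsf P}=\hat{\mathsf P}$, and $\mathcal V=\{\mathsf P'\in\mathcal K:\sum_{s,a}N(s,a)h^2(\mathsf P_s'^a,\hat{\mathsf P}_s^a)\le\xi\}$.

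*Double pessimism* maximizes $\min_{\mathsf P'\in\mathcal V}J_{\mathsf P'}(\pi)$ over deterministic stationary policies. Algorithm 1 follows [26] in using one rectangular set for both errors. It takes a union of balls rather than one larger ball, because a $\chi^2$ or KL ball of finite radius cannot add transitions to the support.

---

**Algorithm 1** Rectangular Pessimism

1. For $(s,a)\in\mathcal Z$, let $\mathcal C_s^a=\{p\in\Delta(\mathcal S):N(s,a)h^2(p,\bar{\mathsf P}_s^a)\le\xi\}$. For other pairs, let $\mathcal C_s^a$ contain only the known row.
2. Let $\tilde{\mathcal P}_s^a=\bigcup_{p\in\mathcal C_s^a}\mathcal B(p)$.
3. Output an $\epsilon$-optimal robust policy for $\bigotimes_{s,a}\tilde{\mathcal P}_s^a$.

---

**Theorem 1.** *For any of the three divergences and either design, double pessimism succeeds if $N\ge12C\xi$. Algorithm 1 is efficient and succeeds if $N\ge12SC\xi$.*

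Theorem 1 follows from the usual pessimism argument and serves as our benchmark. The rest of this section determines when the factor $S$ can be removed efficiently.

### 4.1 Total Variation (TV)

Under TV mismatch, nature does best by moving probability directly to $\bot$. It gains nothing by steering the process toward a rarely used transition. Hence only transitions with large nominal flow are individually dangerous, and each policy has few of them.

Algorithm 2 applies pessimism to these transitions and plans again, in the spirit of constraint generation [18]. Call an entry *live* if it does not end at $\bot$.

---

**Algorithm 2** Selective Pessimism

Set $T=\lceil2k/\epsilon\rceil$, $\theta=\epsilon/(2kH)$ and $\mathcal F_1=\emptyset$. Take $\bar{\mathsf P}$ from the sparse design. For $t=1,\dots,T$:

1. Form $\mathsf P^t$ from $\bar{\mathsf P}$ by lowering each $e\in\mathcal F_t$ to $\min I_e$ and sending the removed mass to $\bot$.
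2. Compute a deterministic stationary $\epsilon$-optimal policy $\pi_t$ for $J_{\mathsf P^t}$.
3. For $e=(s,a,s')$, let $\phi_t(e)=d_{\mathsf P^t}^{\pi_t}(s,a)\,\mathsf P_e^t$. Set $\mathcal F_{t+1}=\mathcal F_t\cup\{e\text{ live}:\phi_t(e)\ge\theta\}$.

**Output:** the policy that draws $t$ uniformly at the start of deployment and then follows $\pi_t$.

---

**Theorem 2.** *For TV mismatch with any $R\ge0$, Algorithm 2 is efficient and succeeds if*

$$
N\ge 2^{13}\,\frac{C^2k^4H^2}{\epsilon^4}\log\frac{4S^2A}{\delta}.
$$

**Remark 1.** At $R=0$ the three mismatch models coincide, so Theorem 2 also covers offline RL without mismatch. We have not optimized its polynomial factors.

### 4.2 $\chi^2$ and KL Divergences

Under $\chi^2$ or KL mismatch, nature cannot create a transition to $\bot$. It can, however, suppress an unlikely transition entirely. Repeating this lets it steer the process toward whichever states the simulator gets wrong. Our main theorem shows that this changes the sample complexity of efficient learning from logarithmic to almost linear in $S$.

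**Theorem 3.** *Fix $R>0$, let $D$ be the $\chi^2$ or KL divergence, and suppose Assumption 2 holds. For every $\eta\in(0,1)$, every constant $c$ and every function $F$, no efficient algorithm has sample complexity*

$$
F(C,\epsilon)\;S^{1-\eta}\,(kH\log S)^c. \tag{1}
$$

*This holds even if $A=2$, $\delta=1/10$ and the algorithm is given $\mu$.*

**Remark 2.** On the instances that defeat a given algorithm, $C$ and $\epsilon$ are constants, $H=O(\log S)$ and $k=\mathrm{polylog}\,S$. Double pessimism needs $\mathrm{polylog}\,S$ samples there, and Algorithm 1 needs $S\,\mathrm{polylog}\,S$. So the gap is exponential, and Algorithm 1 has the best exponent of $S$ among efficient algorithms. These instances also have $\mu(s,a)\ge1/(4S)$, so the clipped concentrability coefficient of [22, 26] is at most $4$.

**Remark 3.** The proof applies to every $f$-divergence whose convex generator is finite and continuous on $[0,\infty)$ with $f(t)/t\to\infty$. It uses only the three properties in Lemma 4.

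We outline the proof. Steering implements OR gates, and random transitions implement approximate AND gates. A robust MDP can therefore evaluate a monotone circuit whose inputs indicate which states are faulty. From a graph we build a circuit with one of two behaviors:

- If the graph has a clique of a given size, polylogarithmically many faults suffice to ruin a certain policy.
- If it has none, a constant fraction of the inputs must be faulty to do so.

A dataset of size $S^{1-\eta}$ misses the few faults in the first case, so the learner must avoid this policy. In the second case it must choose it. Its decision reveals whether the clique exists.

### 4.3 $\chi^2$ Divergence without Prior Structure

In the unstructured problem, Theorem 1 gives double pessimism the sample complexity

$$
O\big(C\log(1/\delta)+CS^2A\log(CSA)\big).
$$

The bound for Algorithm 1 is $S$ times this. The factor multiplying $\log(1/\delta)$ cannot be improved efficiently, even after an arbitrary polynomial burn-in.

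**Theorem 4.** *Fix $R>0$, let $D$ be the $\chi^2$ divergence, and suppose Assumption 2 holds. For every $\eta\in(0,1)$, every constant $c$ and every function $F$, no efficient algorithm for the unstructured problem with $A=2$ has sample complexity*

$$
F(\epsilon)\,C\Big(S^{1-\eta}\log\frac1\delta+S^c\Big)\big(H\log(CS)\big)^c. \tag{2}
$$

**Remark 4.** In particular, double pessimism is hard even with a greatly enlarged budget. Suppose we could efficiently find a policy whose worst value at budget $\xi$ is at least the optimal worst value at budget $S^{1-\eta}\xi$, minus $\epsilon$. The proof of Theorem 1 would then give success for $N\ge12S^{1-\eta}C\xi$, contradicting Theorem 4.

## 5 Related Works

### 5.1 Comparison with prior art

**Pessimism under mismatch.** Blanchet et al. [3] give statistical guarantees for double pessimism without an efficient implementation. Shi and Chi [22] and Wang et al. [26] give efficient algorithms whose bounds are at least linear in $S$. Wang et al. also propose extending their principle to large problems with latent structure. For sparse structure under Assumption 1, Theorems 2 and 3 show that an efficient extension can avoid the linear dependence on $S$ for TV, and essentially cannot for $\chi^2$ or KL.

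**Hardness of robust objectives.** NP-hardness is known for general non-rectangular sets [28], non-adaptive budgeted uncertainty [16], robust baseline regret [21] and finite sets of kernels [13]. These results concern particular optimization problems. Theorems 3 and 4 bound the data needed by every efficient learner, and match an upper bound in the exponent of $S$.

| Setting | Unlimited computation | Efficient upper bound | Ruled out for efficient algorithms |
|---|---|---|---|
| Sparse, TV or $R=0$ | $\mathrm{polylog}\,S$ | $\mathrm{polylog}\,S$ | – |
| Sparse, $\chi^2$ or KL | $\mathrm{polylog}\,S$ | $S\,\mathrm{polylog}\,S$ | $S^{1-\eta}$ |
| Unstructured, $\chi^2$ | $O(1)$ | $O(S)$ | $S^{1-\eta}$ |

Table 1: The first two rows give sample sizes for constant $C,\epsilon,\delta,A$ and polylogarithmic $k,H$. The last row gives the coefficient of $C\log(1/\delta)$.

### 5.2 Other related works

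**Offline RL without mismatch.** Rectangular sets give asymptotically minimax optimal rates under clipped concentrability [27]. Joint likelihood regions give asymptotically optimal high-confidence guarantees, at the cost of nonconvex optimization [2, 15].

**Computational–statistical gaps.** Gaps based on worst-case hardness are known for sparse regression [29], RL with linear value functions [12] and robust bandits [14]. In our instances the MDP is written out in full, and the learner may spend time polynomial in $S$.

**Monotone circuits.** Lemma 1 is a gap version of the minimum monotone satisfying assignment problem, whose approximability is studied in [1, 5, 8]. It combines three known ideas: gap creation by hashing, due to Marx [17]; compression of inputs by dispersers, due to Umans [25]; and self-composition of circuits [1]. We arrange them to give an almost linear gap that survives approximate evaluation of the AND gates, as the embedding in a robust MDP requires.

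## 6 Conclusion and Discussions

Handling each state-action pair separately multiplies the sample bound of double pessimism by $S$. Under $\chi^2$ or KL mismatch and Assumption 2, every efficient algorithm must pay this factor, up to an arbitrarily small loss in the exponent. In this sense the single rectangular set is optimal. Under TV mismatch, sparse structure can be exploited efficiently.

**Limitations.** The lower bounds use the value-based coverage of Assumption 1. They do not establish a gap for guarantees stated only in terms of $C_{\rm rob}$. Without prior structure, we prove the gap only for $\chi^2$ mismatch and at high confidence.

## References

[1] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic*, 2001.

[2] K. Ariu, P.-A. Wang, A. Proutiere, K. Abe. Policy testing in Markov decision processes. *AISTATS*, 2026.

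[3] J. Blanchet, M. Lu, T. Zhang, H. Zhong. Double pessimism is provably efficient for distributionally robust offline reinforcement learning. *NeurIPS*, 2023.

[4] J. L. Carter, M. Wegman. Universal classes of hash functions. *JCSS*, 1979.

[5] M. Charikar, Y. Naamad, A. Wirth. On approximating target set selection. *APPROX*, 2016.

[6] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.

[7] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., 2006.

[8] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 2004.

[9] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[10] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[11] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

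[12] D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

[13] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177, 2026.

[14] V. Kosoy, V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

[15] M. Li, D. Kuhn, T. Sutter. Towards optimal offline reinforcement learning. arXiv:2503.12283, 2025.

[16] S. Mannor, O. Mebel, H. Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. *ICML*, 2012.

[17] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*, 2013.

[18] H. B. McMahan, G. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

[19] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.

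[20] K. Panaganti, Z. Xu, D. Kalathil, M. Ghavamzadeh. Robust reinforcement learning using offline data. *NeurIPS*, 2022.

[21] M. Petrik, M. Ghavamzadeh, Y. Chow. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*, 2016.

[22] L. Shi, Y. Chi. Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. *JMLR*, 2024.

[23] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*, 2023.

[24] M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

[25] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

[26] Y. Wang, Z. Sun, S. Zou. A unified principle of pessimism for offline reinforcement learning under model mismatch. *NeurIPS*, 2024.

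[27] Y. Wang, J. Xiong, S. Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach. *TMLR*, 2024.

[28] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

[29] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

# A Proof of Theorem 1

Both methods maximize $\min_{\mathsf P'\in\mathcal W}J_{\mathsf P'}(\pi)$ to accuracy $\epsilon$, with $\mathcal W=\mathcal V$ or $\mathcal W=\bigotimes\mathcal C_s^a$. If $\mathsf P\in\mathcal W$, then

$$
J_{\mathsf P}(\hat\pi)\ge\min_{\mathsf P'\in\mathcal W}J_{\mathsf P'}(\pi^*)-\epsilon.
$$

By Assumption 1, it suffices to show that $\mathsf P\in\mathcal W$ and that $h_\mu^2(\mathsf P,\mathsf P')\le1/C$ for $\mathsf P'\in\mathcal W$. For the product set we may assume that $\mathsf P'=\mathsf P$ outside the $S$ rows $(s,\pi^*(s))$, since other rows do not affect $J_{\mathsf P'}(\pi^*)$.

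**Sparse design.** Work on the event of Lemma 3. Then $\mathsf P,\bar{\mathsf P}\in\mathcal V$. Each member of $\mathcal V$ differs from $\mathsf P$ in at most $2k$ entries, so (8) gives $h_\mu^2\le16k\iota/N=2\xi/N$.

Two points $x,x'\in I_e$ satisfy $N(s,a)(\sqrt x-\sqrt{x'})^2\le4\iota$. Hence $N(s,a)h^2(\mathsf P_s^a,\bar{\mathsf P}_s^a)\le\xi$, so $\mathsf P_s^a\in\mathcal C_s^a$. Every $p\in\mathcal C_s^a$ then has $h^2(p,\mathsf P_s^a)\le\min\{2,4\xi/N(s,a)\}$. The count bound of Lemma 3 gives $\mu(s,a)h^2(p,\mathsf P_s^a)\le8\xi/N$. Summing over $S$ rows gives $8S\xi/N$.

**Unstructured design.** Let $\hat\mu(s,a)=N(s,a)/N$. The empirical law $\hat\nu$ of $N$ draws from a law $\nu$ on $S^2A$ points satisfies $\mathbb P(N\,\mathrm{KL}(\hat\nu\|\nu)>\xi)\le(N+1)^{S^2A}e^{-\xi}=\delta$ [7, Theorem 11.2.1]. By the chain rule, with probability at least $1-\delta$,

$$
h^2(\hat\mu,\mu)+h_{\hat\mu}^2(\hat{\mathsf P},\mathsf P)\le\xi/N.
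$$

Thus $\mathsf P$ lies in both sets. Moreover, $h_{\hat\mu}(\mathsf P,\mathsf P')$ is at most $2\sqrt{\xi/N}$ for $\mathcal V$, and at most $2\sqrt{S\xi/N}$ for the product set. Since $h\le\sqrt2$, the triangle inequality gives

$$
h_\mu(\mathsf P,\mathsf P')\le h_{\hat\mu}(\mathsf P,\mathsf P')+\sqrt2\,h(\mu,\hat\mu).
$$

Both sample bounds follow from $(2+\sqrt2)^2<12$.

**Running time.** The sparse center is computed row by row. Entries with $\mathsf P_e^0\notin I_e$ must change. A set $G$ containing them admits a valid row that changes only entries of $G$ exactly when

$$
\sum_{e\in G}\min I_e\le\sum_{e\in G}\mathsf P_e^0\le\sum_{e\in G}\max I_e.
$$

At most one of these inequalities fails for the forced entries, and adding another entry hurts neither. So it is optimal to add entries in decreasing order of their slack in the failing direction.

Since $D$ is jointly convex, each robust backup minimizes a linear function over the convex set $\{(p,q):p\in\mathcal C_s^a,\ D(q,p)\le R\}$. The ellipsoid method does this to the required accuracy in polynomial time, and $O(H\log(2H/\epsilon))$ sweeps suffice. $\square$

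# B Proofs of Section 4.1

*Proof of Theorem 2.* Each of the $T$ rounds solves one rectangular robust MDP and one linear system, so the algorithm is efficient. Work on the event of Lemma 3. Let $E=\{e:\bar{\mathsf P}_e\ne\mathsf P_e\}$, so $|E|\le2k$.

**Step 1: Each planning model preserves the comparator's value.** The flows $\phi_t(e)$ sum to one, so each round adds at most $1/\theta$ entries. Thus $\mathsf P^t\in\mathcal K$ differs from $\mathsf P$ in at most $2k+T/\theta\le8k^2H/\epsilon^2$ live entries. Each live entry of $\mathsf P^t$ lies in its interval, so (8) gives $\mu(s,a)|\mathsf P_e^t-\mathsf P_e|\le\sqrt{32\iota/N}$. Including the entries that end at $\bot$ at most doubles the $\ell_1$ distance. Therefore

$$
h_\mu^2(\mathsf P,\mathsf P^t)\le\frac{16k^2H}{\epsilon^2}\sqrt{\frac{32\iota}N}\le\frac1C.
$$

By Assumption 1 and the choice of $\pi_t$,

$$
J_{\mathsf P^t}(\pi_t)\ge J_{\mathsf P}(\pi^*)-2\epsilon. \tag{3}
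$$

**Step 2: Overestimation is bounded by nominal flow.** Let $G_t$ be the set of live entries with $\mathsf P_e^t>\mathsf P_e$. Then $G_t\subseteq E\setminus\mathcal F_t$. Given $\mathsf Q\in\mathcal P(\mathsf P)$, define on live entries

$$
\mathsf Q'_e=\big(\mathsf P_e^t-(\mathsf P_e-\mathsf Q_e)_+\big)_+,
$$

and send the remaining mass to $\bot$. At most $R$ mass is moved in each row of $\mathsf P^t$, so $\mathsf Q'\in\mathcal P(\mathsf P^t)$. On live entries we have $\mathsf Q'_e\le\mathsf P_e^t$, and also $\mathsf Q'_e\le\mathsf Q_e$ if $e\notin G_t$.

Under $\mathsf Q'$, reward is collected only along trajectory prefixes made of live entries. A prefix avoiding $G_t$ is at least as likely under $\mathsf Q$. The normalized reward collected after using an entry of $G_t$ has expectation at most

$$
\sum_{j\ge0}\gamma^{j+1}\,\mathbb P_{\mathsf Q'}(\text{step }j\text{ uses }G_t)\le H\sum_{e\in G_t}\phi_t(e),
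$$

because $\mathsf Q'\le\mathsf P^t$ on live entries. Minimizing over $\mathsf Q$ yields

$$
J_{\mathsf P}(\pi_t)\ge J_{\mathsf P^t}(\pi_t)-H\sum_{e\in G_t}\phi_t(e). \tag{4}
$$

**Step 3: Few rounds are bad.** Call round $t$ bad if some $e\in G_t$ has $\phi_t(e)\ge\theta$. Such a round adds a new member of $E$ to $\mathcal F_t$, so at most $2k\le\epsilon T$ rounds are bad. In every other round, (3) and (4) give $J_{\mathsf P}(\pi_t)\ge J_{\mathsf P}(\pi^*)-3\epsilon$. The robust value of a mixture is at least the average of the robust values, all of which lie in $[0,1]$. The output therefore has robust value at least $J_{\mathsf P}(\pi^*)-4\epsilon$. $\square$

# C Proofs of Section 4.2

Fix integers $B\ge2$ and $u\ge1$, and put $L=uB$ and $\beta=B^{-2}$. Asymptotic notation refers to $n\to\infty$, with constants depending on $B,u,D,R$.

Our circuits have AND and OR gates of arbitrary fan-in, and parallel wires are allowed. An empty OR is false. A set $K$ of inputs *satisfies* a circuit if the output is true when exactly the inputs in $K$ are true.

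In the *relaxed evaluation*, an AND gate is false if at least a $\beta$ fraction of its incoming wires are false, and is true otherwise. OR gates are unchanged. We say that $K$ *nearly satisfies* the circuit if the relaxed output is true.

**Lemma 1** (Gap circuit). *Given a $B$-partite graph on $n$ vertices, a randomized algorithm constructs a circuit with $m=\Theta(n^u)$ inputs and $O(n^6m)$ wires, in time polynomial in this size. Every path has at most $4L$ AND gates and $2L$ OR gates, and OR gates have fan-in at most $n^2$. Let $\ell=\lceil\log_2n\rceil+2$.*

*(a) If the graph has a $B$-clique, some set of at most $(B\ell)^L$ inputs satisfies the circuit.*

*(b) Otherwise, with probability $1-o(1)$, no set of at most $16^{-L}m$ inputs nearly satisfies it.*

**Lemma 2** (Embedding). *There are rational constants $w,\alpha,b\in(0,1)$ for which the following holds with $\epsilon=b/100$. From the circuit of Lemma 1, one can construct in polynomial time an MDP with kernel $\mathsf P^0$, two actions, $m\le S=O(n^6m)$ and $H=O(\log n)$. Each input corresponds to a state-action pair, called a leaf, that moves surely to a state $\top$. There are deterministic stationary policies $\pi^{\rm in}$ and $\pi^{\rm out}$ such that:*

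*(i) The robust value of $\pi^{\rm out}$ is at least $b/2$ and does not depend on the leaf rows.*

*(ii) Suppose $\mathsf P'$ agrees with $\mathsf P^0$ outside the leaves. Call a leaf damaged if its row in $\mathsf P'$ puts mass greater than $\alpha$ outside $\top$. If the damaged leaves do not nearly satisfy the circuit, then $J_{\mathsf P'}(\pi^{\rm in})\ge b$.*

*Moreover, for any policy $\pi$ whose first action is 1 with probability $x$:*

*(iii) $J_{\mathsf P^0}(\pi)\le(1+x)b/2+\epsilon/2$.*

*(iv) Let $\mathsf P^K$ be obtained from $\mathsf P^0$ by moving mass $w$ from $\top$ to $\bot$ at each leaf in $K$. If $K$ satisfies the circuit, then $J_{\mathsf P^K}(\pi)\le(1-x)b/2+\epsilon/2$.*

*Proof of Theorem 3.* Suppose an efficient algorithm has sample complexity (1). Set $u=\lceil7/\eta\rceil$ and fix any $B\ge2$. Given a graph, apply Lemmas 1 and 2. Since $(u+6)(1-\eta)\le u-1$,

$$
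S^{1-\eta}=O(m/n). \tag{5}
$$

Let $\mathcal Z$ be the set of leaves. Let $\mu$ put half its mass uniformly on the leaves and half uniformly on all $2S$ pairs. Each leaf then has mass between $1/(2m)$ and $1/m$. Set

$$
k=2(B\ell)^L,\qquad C=2\cdot16^L/\alpha.
$$

By (5), the bound (1) is met by some $N=(m/n)\,\mathrm{polylog}\,n$.

Generate $N$ samples from $(\mu,\mathsf P^0)$, run the algorithm, and sample the first action of its policy. Answer "no clique" exactly when this action is 1. Let $x$ be the probability that the output policy assigns to this action.

**Case 1: There is no clique.** Suppose the conclusion of Lemma 1(b) holds. We verify Assumption 1 for $\mathsf P=\mathsf P^0$ and $\pi^*=\pi^{\rm in}$. A damaged leaf contributes at least $\alpha/(2m)$ to $h_\mu^2(\mathsf P^0,\mathsf P')$. So if this distance is at most $1/C$, at most $16^{-L}m$ leaves are damaged. Parts (ii) and (iii) give

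$$
J_{\mathsf P'}(\pi^{\rm in})\ge b\ge J_{\mathsf P^0}(\pi^{\rm in})-\epsilon/2. \tag{6}
$$

Hence the output has robust value at least $b-4\epsilon$ with probability at least $0.9$. By (iii), this forces $x\ge0.9$. Our answer is correct with probability at least $0.81-o(1)$.

**Case 2: There is a clique.** Take $K$ from Lemma 1(a). Then $\mathsf P^K\in\mathcal M$, and by (i) Assumption 1 holds for $\mathsf P^K$ and $\pi^{\rm out}$. On data from $\mathsf P^K$, the output has robust value at least $b/2-4\epsilon$ with probability at least $0.9$. By (iv), this forces $x\le0.1$.

Datasets from $\mathsf P^0$ and $\mathsf P^K$ can be coupled to agree unless a leaf in $K$ is sampled. This has probability at most $N|K|/m=o(1)$. Our answer is again correct with probability at least $0.81-o(1)$. The reduction itself never uses $K$.

For each fixed $B$, the running time is polynomial in $S=O(n^{u+6})$, with an exponent that does not depend on $B$. This contradicts Lemma 6. $\square$

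*Proof of Lemma 1.* Let the parts be $U_1,\dots,U_B$, and identify the vertices with $1,\dots,n$. Put $M=\lfloor n^{1/B}\rfloor$. Choose a prime $p\in(n,2n]$, and let $\mathcal G$ be the indexed family

$$
g(v)=\big((a_1v+a_0)\bmod p\big)\bmod M^2,\qquad 1\le a_1<p,\quad 0\le a_0<p.
$$

Two distinct vertices collide under at most a $1/M^2$ fraction of $\mathcal G$ [4]. So more than half of $\mathcal G$ is injective on any given set of at most $M$ vertices.

**Step 1: A gadget on $M$ inputs.** For each vertex $v$, let $X_v$ be an AND of $\ell$ inputs drawn independently and uniformly. The gadget is

$$
\bigwedge_{g\in\mathcal G}\ \ \bigvee_{t\in\{0,\dots,M^2-1\}^B}\ \ \bigwedge_{i<j}\ \ \bigvee_{\substack{v\in U_i,\ v'\in U_j\text{ adjacent}\\ g(v)=t_i,\ g(v')=t_j}}\big(X_v\wedge X_{v'}\big). \tag{7}
$$

Since $|\mathcal G|\le4n^2$ and $M^{2B}\le n^2$, it has $O(n^6)$ wires. It has four AND layers and two OR layers.

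Suppose $v_1,\dots,v_B$ is a clique, with $v_i\in U_i$. Set the at most $B\ell$ inputs of $X_{v_1},\dots,X_{v_B}$ to true. Choosing $t_i=g(v_i)$ for each $g$ shows that (7) is satisfied.

**Step 2: Small input sets activate few vertices.** Fix an input set $K$ with $|K|\le M/16$. Call $v$ *active* if $X_v$ is true in the relaxed evaluation. More than half the wires of an active vertex come from $K$, so

$$
\mathbb P(v\text{ is active})\le2^\ell\,16^{-\ell/2}\le\frac1{4n}.
$$

These events are independent across vertices. The probability of at least $M$ active vertices is at most $n^M(4n)^{-M}=4^{-M}$. By a union bound, with probability at least $1-2^{-M}$, every such $K$ activates fewer than $M$ vertices. Assume this from now on.

**Step 3: Without a clique, small sets do not nearly satisfy the gadget.** Let $|K|\le M/16$, and let $g$ be injective on the active vertices. The AND gates over $i<j$ and the gates $X_v\wedge X_{v'}$ have fan-in below $1/\beta$. They therefore act as ordinary AND gates in the relaxed evaluation.

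Suppose the branch of $g$ is true through some $t$. Then every pair $i<j$ has adjacent active vertices in $U_i$ and $U_j$ with hashes $t_i$ and $t_j$. By injectivity, all pairs containing $i$ use the same vertex of $U_i$. These vertices form a $B$-clique.

Thus, if there is no clique, more than half the branches are false, and so is the relaxed output.

**Step 4: Composition.** Arrange copies of the gadget in an $M$-ary tree with $L$ levels. Each input of a copy above the bottom level is the output of its own child copy. The result has $m=M^L=\Theta(n^u)$ inputs and at most $m$ copies, which gives the stated size and depth.

If there is a clique, induction on the levels gives a satisfying set of size at most $(B\ell)^L$. If there is none, a copy that is true in the relaxed evaluation has more than $M/16$ true inputs. Different children depend on disjoint inputs, so a nearly satisfying set has size greater than $(M/16)^L$. $\square$

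*Proof of Lemma 2.* Take $\tau$ from Lemma 4. Choose a rational $w\in[\tau,1)$ with $\alpha:=w(1-\beta)<\tau$. Take a rational $\lambda\in(0,1)$ that is valid in Lemma 4(c) for this $\alpha$, and put $b=\lambda^{4L+1}$.

**Step 1: The MDP.** There are special states $s_0,\top,\bot,z,z'$, and the process starts at $s_0$. Rewards depend only on the state. They equal $0$ at $\bot$, $b$ at $z$, $b/2$ at $z'$, and $1$ elsewhere. The states $\top,\bot,z,z'$ are absorbing under action 1. Action 2 leads from $s_0$ to $z'$, and from every other state to $\bot$.

Replace each OR gate by a balanced tree of binary OR gates. An OR of fan-in one is identified with its child. An empty OR is identified with $\top$, which counts as false. Under action 1, the process moves from the output of the circuit toward its inputs:

- An AND gate is one state. With probability $w$ it moves to the source of a uniformly random incoming wire, and otherwise to $\top$.
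- A binary OR gate with children $y,y'$ has two states $o,o'$ and is entered at $o$. State $o$ moves to $o'$ with probability $w$, and otherwise to $y$. State $o'$ moves to $o$ with probability $w$, and otherwise to $y'$.
- An input is a state that moves to $\top$. Together with action 1, it forms a leaf.

Add one more binary OR gate, the *entrance*, whose children are $z$ and the output of the circuit. Action 1 at $s_0$ leads to the entrance. The number of states is $O(n^6m)$.

Policy $\pi^{\rm in}$ always takes action 1. Policy $\pi^{\rm out}$ takes action 2 at $s_0$ and action 1 elsewhere. By Lemma 4(a), $\pi^{\rm out}$ visits only $s_0$ and $z'$, which proves (i).

**Step 2: Upper bounds.** By Lemma 4(b), nature can remove either exit of a binary OR gate. The process then leaves through the other exit within $2/(1-w)$ steps in expectation. Nature can also prevent an AND gate from taking its direct transition to $\top$. Under $\mathsf P^K$, it can make each leaf in $K$ move surely to $\bot$.

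For (iv), steer the entrance to the circuit and each true OR gate to a true child. At true AND gates and at leaves in $K$, make the modifications just described. Once the process enters the circuit, it visits only true gates and inputs until it reaches $\bot$. It meets $O(\log n)$ gates, so the expected time from $s_0$ to $\bot$ is at most some $T_0=O(\log n)$. Taking action 2 after $s_0$ only shortens this time. Enlarge $T_0$ if necessary so that $T_0\ge1+2/(1-w)$, and set $H=\lceil2T_0/\epsilon\rceil$.

Conditional on first action 1, the normalized value is at most $T_0/H\le\epsilon/2$. Conditional on first action 2, it is at most $b/2+\epsilon/2$. This proves (iv).

For (iii), steer the entrance to $z$ instead. Conditional on first action 1, the value is then at most $b+\epsilon/2$. The bound for action 2 is unchanged.

**Step 3: Lower bound.** Fix $\mathsf Q\in\mathcal P(\mathsf P')$ and follow $\pi^{\rm in}$. Perform the relaxed evaluation with exactly the damaged leaves set to true. Call a state *safe* if it is $\top$ or belongs to a false gate or input of the circuit. By hypothesis, the output is safe. We have three facts:

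- A safe OR state has only safe nominal successors. By Lemma 4(a), its next state is safe.
- A safe AND state moves to an unsafe state with nominal probability at most $w(1-\beta)=\alpha$. By Lemma 4(c), its next state is safe with probability at least $\lambda$.
- An undamaged leaf moves to $\top$ with probability at least $\lambda$, again by Lemma 4(c).

A descending path meets at most $4L$ AND gates and one leaf. Starting at the output, the process therefore stays safe forever with probability at least $b$, and safe states have reward one. From the entrance, the process either remains there with reward one, moves to $z$, or moves to the output. The expected reward at every time is thus at least $b$, which proves (ii). $\square$

# D Proofs of Section 4.3

*Proof of Theorem 4.* Suppose an efficient algorithm has sample complexity (2). We may take $c$ to be a positive integer. Use the MDP and the decision rule from the proof of Theorem 3, now in the unstructured problem. Let $\mu$ put total mass $S^{-2}$ uniformly on the leaves, and the rest uniformly on the other pairs. Set

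$$
C=16^LS^2/\alpha,\qquad \delta=2^{-S^c}.
$$

**Step 1: Coverage.** Let $\mathsf P$ be $\mathsf P^0$ or $\mathsf P^K$, and suppose $h_\mu^2(\mathsf P,\mathsf P')\le1/C$. Each pair that is not a leaf has mass at least $1/(4S)$, so its rows in $\mathsf P$ and $\mathsf P'$ satisfy $h\le2/\sqrt S$.

Let $\mathsf P''$ agree with $\mathsf P'$ on the leaves and with $\mathsf P$ elsewhere. By Lemma 5, for either comparator and all large $n$,

$$
J_{\mathsf P'}(\pi^*)\ge J_{\mathsf P''}(\pi^*)-\frac{2(1+\sqrt R)H}{\sqrt S}\ge J_{\mathsf P''}(\pi^*)-\frac\epsilon2.
$$

For $\mathsf P^K$ and $\pi^{\rm out}$, Assumption 1 now follows from Lemma 2(i). For $\mathsf P^0$, each damaged leaf contributes at least $\alpha/(S^2m)$ to $h_\mu^2$, so at most $16^{-L}m$ leaves are damaged. If there is no clique and the conclusion of Lemma 1(b) holds, then (6) applies to $\mathsf P''$. So Assumption 1 holds for $\mathsf P^0$ and $\pi^{\rm in}$. As before, the answer in this case is correct with probability at least $0.9-o(1)$.

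**Step 2: Change of measure.** Suppose there is a clique, and take $K$ from Lemma 1(a). Let $\mathbb P_0$ and $\mathbb P_K$ be the joint laws of the data and the output under $\mathsf P^0$ and $\mathsf P^K$. Let $\mathcal E$ be the event $x>0.1$. By Lemma 2(iv), $\mathbb P_K(\mathcal E)\le\delta$.

Take $N$ of the order of (2), and let $X$ count the samples at leaves in $K$. By (5),

$$
\mathbb E X=\frac{N|K|}{S^2m}\le\frac{\mathrm{polylog}\,n}{n}\log\frac1\delta.
$$

On the support of $\mathbb P_0$, the likelihood ratio $d\mathbb P_0/d\mathbb P_K$ equals $(1-w)^{-X}$. By Markov's inequality, it is at most $\delta^{-1/2}$ with $\mathbb P_0$-probability $1-o(1)$. Hence

$$
\mathbb P_0(\mathcal E)\le o(1)+\delta^{-1/2}\,\mathbb P_K(\mathcal E)=o(1).
$$

The answer is again correct with probability at least $0.9-o(1)$.

Finally, $N$, $k$, $C$ and $\log(1/\delta)$ are polynomial in $S$, with exponents independent of $B$. This contradicts Lemma 6. $\square$

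# E Auxiliary Lemmas

**Lemma 3.** *With probability at least $1-\delta$, we have $\mathsf P_e\in I_e$ for every entry and $N\mu(s,a)\le\max\{2N(s,a),8\iota\}$ for every pair. On this event, for all $e=(s,a,s')$ and $x\in I_e$,*

$$
\mu(s,a)\big(\sqrt x-\sqrt{\mathsf P_e}\big)^2\le8\iota/N. \tag{8}
$$

*Proof.* Condition on the counts. Chernoff's bound and $h^2\le\mathrm{KL}$ give $\mathbb P(\mathsf P_e\notin I_e)\le2e^{-\iota}$. If $N\mu(s,a)>8\iota$, the multiplicative Chernoff bound gives $\mathbb P(N(s,a)<N\mu(s,a)/2)\le e^{-\iota}$. A union bound proves the first claim. On this event, $(\sqrt x-\sqrt{\mathsf P_e})^2\le\min\{1,4\iota/N(s,a)\}$, which gives (8). $\square$

**Lemma 4.** *Let $R>0$, and let $D$ be $\chi^2$, KL, or a divergence as in Remark 3. There is $\tau\in(0,1)$ such that, on every finite space and for every event $E$:*

*(a) every $q\in\mathcal B(p)$ is supported within the support of $p$;*

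*(b) if $p(E)\ge\tau$, then $p(\cdot\mid E)\in\mathcal B(p)$;*

*(c) for each $\alpha<\tau$ there is $\lambda>0$, depending only on $\alpha,D,R$, such that $p(E)\le\alpha$ implies $q(E)\le1-\lambda$ for all $q\in\mathcal B(p)$.*

*Proof.* Part (a) follows from $f(t)/t\to\infty$. If $p(E)=x>0$, then

$$
D\big(p(\cdot\mid E),p\big)=\psi(x):=xf(1/x)+(1-x)f(0).
$$

The function $\psi$ is continuous and convex on $(0,1]$, vanishes at $1$, and diverges at $0$. So $\{\psi\le R\}=[\tau,1]$ for some $\tau\in(0,1)$, which proves (b). Explicitly, $\tau=e^{-R}$ for KL and $\tau=1/(1+R)$ for $\chi^2$.

If (c) failed, data processing would give $x_j\le\alpha$ and $y_j\to1$ with $D(\mathrm{Ber}(y_j),\mathrm{Ber}(x_j))\le R$. Along a subsequence, $x_j\to x\le\alpha$. Lower semicontinuity gives $D(\mathrm{Ber}(1),\mathrm{Ber}(x))\le R$. This forces $x\ge\tau$, a contradiction. $\square$

**Lemma 5.** *For TV or $\chi^2$ mismatch and a deterministic stationary policy $\pi$, some $\mathsf Q\in\mathcal P(\mathsf P)$ satisfies*

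$$
J_{\mathsf P}(\pi)-J_{\mathsf P'}(\pi)\le(1+\sqrt R)H\sum_{s,a}d_{\mathsf Q}^\pi(s,a)\,h(\mathsf P_s^a,\mathsf P_s'^a).
$$

*For $\pi=\pi^*$, the right side is at most $(1+\sqrt R)H\sqrt{C_{\rm rob}}\,h_\mu(\mathsf P,\mathsf P')$.*

*Proof.* For $V\in[0,1]^S$, let $\sigma_p(V)=\min_{q\in\mathcal B(p)}q^\top V$ and $V_t=\min\{V,t\}$. The dual forms [11, 23], with $t$ ranging over $[\min V,\max V]$, are

$$
\sigma_p(V)=\max_t\big\{p^\top V_t-R(t-\min V)\big\}\quad\text{(TV)},
$$

$$
\sigma_p(V)=\max_t\big\{p^\top V_t-\sqrt{R\,\mathrm{Var}_p(V_t)}\big\}\quad(\chi^2).
$$

Both $p^\top V_t$ and $\sqrt{\mathrm{Var}_p(V_t)}=\min_{y\in[0,1]}\|\sqrt p\,(V_t-y)\|_2$ are 1-Lipschitz in $p$ with respect to $h$. Hence $|\sigma_p(V)-\sigma_{p'}(V)|\le(1+\sqrt R)h(p,p')$.

Let $V,V'$ be the normalized robust value functions of $\pi$ under $\mathsf P,\mathsf P'$, and let $\mathsf Q_s^a$ attain $\sigma_{\mathsf P_s^a}(V')$. With $a=\pi(s)$, the robust Bellman equations give

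$$
V(s)-V'(s)\le\gamma(\mathsf Q_s^a)^\top(V-V')+(1+\sqrt R)\,h(\mathsf P_s^a,\mathsf P_s'^a).
$$

Iterating and averaging over $\rho$ proves the first claim. The second is the Cauchy–Schwarz inequality. $\square$

**Lemma 6** ([6, 10]). *Under Assumption 2, for every $c$ there is $B\ge2$ such that no bounded-error randomized algorithm decides in time $O(n^c)$ whether a $B$-partite graph on $n$ vertices has a $B$-clique.*

*Proof.* By [10], Assumption 2 gives $a'>0$ such that 3-colorability of graphs on $\nu$ vertices has no randomized $O(2^{a'\nu})$ algorithm. Split such a graph into $B$ nearly equal groups of vertices. Create one vertex for each proper coloring of a group, and join compatible colorings of different groups. The new graph has at most $B\,3^{\lceil\nu/B\rceil}$ vertices. It has a $B$-clique exactly when the original graph is 3-colorable. For large enough $B$, an $O(n^c)$ algorithm would contradict the choice of $a'$. $\square$
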